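\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.00in]{geometry}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\B}{\mathbf{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\WL}{\mathrm{WL}}
\newcommand{\toP}{\rightarrow_{\mathbb{P}}}

\begin{document}

\noindent {\bf\large How far the comparison theorem for the law of large numbers in Banach spaces extends}

\vskip 0.3cm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent {\bf Abstract}~~Let $S_n$ be the partial sums of i.i.d.\ symmetric random variables $X_i$ in a real separable Banach space $\B$, and let $S_n^\circ=\sum_{i\le n}R_i\|X_i\|$, where the $R_i$ are independent random signs. We consider norming sequences with $a_n/\sqrt n$ nondecreasing and $a_n/\sqrt{n\log\log n}\to\infty$. Say that $\B$ has $\SL(a)$ if $S_n^\circ/a_n\to0$ almost surely always implies $S_n/a_n\to0$ almost surely, and define $\WL(a)$ likewise with convergence in probability. By the comparison theorem of Li and Liang, both properties pass from $a$ to $b$ when $b_n/a_n$ is nondecreasing and $a$ satisfies Feller's condition $\sum_{k\ge n}a_k^{-2}=O(n/a_n^2)$. We determine what remains, for nondecreasing $b_n/a_n$, when Feller's condition is dropped. The weak property always passes. The strong property passes to a given $b$, in all spaces and from all such $a$, if and only if $b$ itself satisfies Feller's condition. We also characterize the spaces in which it passes for all such pairs. A space whose type 2 constants on $n$ vectors have exact order $(\log\log n)^\alpha$ is one of them if and only if $\alpha\neq1/2$. For $\alpha=1/2$ there are counterexamples with $a_n\sim\sqrt{n\log n}$ and with $b_n/a_n$ tending to infinity arbitrarily slowly.

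\vskip 0.3cm

\noindent {\bf Running Head}: Limits of the comparison theorem

\section{Introduction and the main results}

Throughout, $(\B,\|\cdot\|)$ is a real separable Banach space, $\{X,X_n;~n\ge1\}$ are i.i.d.\ $\B$-valued random variables, and $S_n=\sum_{i=1}^nX_i$. The Rademacher sequence $\{R,R_n;~n\ge1\}$ is independent of everything else. Put $Lt=\log\max\{e,t\}$ and $LLt=L(Lt)$. For positive sequences $a=\{a_n\}$ and $b=\{b_n\}$, write $a\preceq b$ if $b_n/a_n$ is nondecreasing.

For $1\le p<2$, the strong law of large numbers (SLLN) with norming $n^{1/p}$ characterizes Rademacher type $p$ (de Acosta (1981)), and the weak law (WLLN) characterizes stable type $p$ (Marcus and Woyczy\'nski (1979)). On the line, more general normings go back to Feller (1946). Li and Liang (2015) showed that in any Banach space these laws can be moved from one norming to another; see also Li, Liang, and Rosalsky (2017a, b). The symmetric case of their result is the following.

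\vskip 0.3cm

\noindent {\bf Theorem A}. (Li and Liang (2015)). {\it Let $a\preceq b$ be increasing sequences tending to infinity.

{\bf (i)} If $S_n/a_n\toP0$ for every symmetric $X$ with $n\PP(\|X\|>a_n)\to0$, then the same statement holds for $b$.

{\bf (ii)} If $S_n/a_n\to0$ almost surely (a.s.) for every symmetric $X$ with $\sum_n\PP(\|X\|>a_n)<\infty$, then the same statement holds for $b$.}

\vskip 0.3cm

Li and Liang write the hypotheses as equivalences; the implications omitted here hold in every space. Each hypothesis combines two assertions. The first concerns only the line: the tail condition yields the law of large numbers for the real sums
\[
S_n^\circ=\sum_{i=1}^nR_i\|X_i\|.
\]
The second is geometric: the law passes from $S_n^\circ$ to $S_n$. We isolate the second assertion. Say that $\B$ has property $\WL(a)$, respectively $\SL(a)$, if for every symmetric $\B$-valued $X$,
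\[
\frac{S_n^\circ}{a_n}\toP0~\Longrightarrow~\frac{S_n}{a_n}\toP0,
\qquad\mbox{respectively}\qquad
\frac{S_n^\circ}{a_n}\to0~\mbox{a.s.}~\Longrightarrow~\frac{S_n}{a_n}\to0~\mbox{a.s.}
\]
A positive sequence $a$ will be called {\it admissible} if
\begin{equation}\label{adm}
a_n/\sqrt n~\mbox{ is nondecreasing}\quad\mbox{and}\quad a_n/\sqrt{nLLn}\to\infty .
\end{equation}
The second requirement keeps us above the law of the iterated logarithm (LIL). For admissible $a$, the assertion about the line is true exactly under {\it Feller's condition}
\begin{equation}\label{F}
\sum_{k\ge n}a_k^{-2}=O(n/a_n^2);
\end{equation}
see Theorem \ref{crit} and Remark \ref{vac}. An admissible sequence that violates \eqref{F}, such as $\sqrt{nLn}$, will be called {\it critical}.

Thus, for admissible sequences, Theorem A says that $\WL$ and $\SL$ pass from $a$ to $b$ when $a\preceq b$ and $a$ satisfies \eqref{F}. It says nothing when $a$ is critical, because its hypotheses then fail in every nonzero space. The properties $\WL(a)$ and $\SL(a)$ remain meaningful, and it is natural to ask whether the comparison theorem holds for them without \eqref{F}. For the weak law it does. For the strong law it fails at every critical $b$.

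\begin{theorem}\label{weak}
{\rm (The weak comparison theorem extends).} Let $a\preceq b$ be admissible. If $\B$ has $\WL(a)$, then it has $\WL(b)$. If $a$ is critical, then $\WL(a)$ holds if and only if $\B$ is of Rademacher type 2.
\end{theorem}

\begin{theorem}\label{seq}
{\rm (The normings for which the strong comparison theorem holds).} Let $b$ be admissible.

{\bf (i)} If $b$ satisfies \eqref{F}, then $\SL(a)$ implies $\SL(b)$ in every space $\B$ and for every admissible $a\preceq b$.

{\bf (ii)} If $b$ is critical, there are an admissible $a\preceq b$ and a reflexive space $\B$ which has $\SL(a)$ but not $\SL(b)$. In fact, some symmetric $\B$-valued $X$ satisfies
\[
\lim_{n\to\infty}\frac{S_n^\circ}{b_n}=0~\mbox{ a.s.}\quad\mbox{and}\quad\limsup_{n\to\infty}\frac{\|S_n\|}{b_n}=\infty~\mbox{ a.s.}
\]
\end{theorem}

One can also fix the space and let both sequences vary. Let $T(n)$ be the least constant such that $\E\|\sum_{k\le n}R_kx_k\|^2\le T(n)^2\sum_{k\le n}\|x_k\|^2$ for all $x_1,\dots,x_n\in\B$. Type 2 means that $T(n)$ is bounded. We need the following weakening of type 2: there is a $C<\infty$ such that, for all $n$ and all $x_1,\dots,x_n\in\B$,
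\begin{equation}\label{star}
\E\Big\|\sum_{k=1}^nR_kx_k\Big\|^2\le C\max_{1\le i\le n}\Big\{(LLi)\sum_{k=i}^n\|x_k\|^2\Big\}.
\end{equation}

\begin{theorem}\label{spaces}
{\rm (The spaces in which the strong comparison theorem holds).} In a space $\B$, $\SL(a)$ implies $\SL(b)$ for all admissible $a\preceq b$ if and only if either $T(n)/\sqrt{LLn}\to\infty$ or \eqref{star} holds.
\end{theorem}

Behind Theorem \ref{spaces} lies a description of $\SL(a)$ for critical $a$. Put $h_j=2^{-j}a_{2^j}^2$. Call an admissible $a$ {\it regular} if $h_j/\log j$ is eventually nondecreasing and $h_{j+\lfloor j^\gamma\rfloor}=O(h_j)$ for some $\gamma\in(0,1]$. Regular sequences are critical, by Lemma \ref{basic}. Examples are
\[
\sqrt n\,(LLn)^\beta~~(\beta>1/2),\qquad\sqrt n\,(Ln)^\beta~~(\beta>0),\qquad\sqrt n\,\exp\{(Ln)^\beta\}~~(0<\beta<1).
\]

\begin{theorem}\label{geom}
{\bf (i)} $\B$ has $\SL(a)$ for at least one critical $a$ if and only if $\liminf_nT(n)/\sqrt{LLn}<\infty$.

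{\bf (ii)} If $a$ is regular, then $\B$ has $\SL(a)$ if and only if $\limsup_nT(n)/\sqrt{LLn}<\infty$.

{\bf (iii)} If \eqref{star} holds, then $\B$ has $\SL(b)$ for every admissible $b$. If \eqref{star} fails, then for every critical $a$ there is an admissible $b\succeq a$ for which $\SL(b)$ fails.
\end{theorem}

By (ii), all regular normings define the same class of spaces. The next result shows that an arbitrarily mild unbounded enlargement of a regular norming can destroy the property.

\begin{corollary}\label{alpha}
For each $\alpha>0$ there are spaces with $T(n)\asymp(LLn)^\alpha$. Let $\B$ be any such space.

{\bf (i)} If $\alpha\ne1/2$, then $\SL(a)$ implies $\SL(b)$ for all admissible $a\preceq b$.

{\bf (ii)} If $\alpha=1/2$, then for every regular $a$ and every positive sequence $\omega_n\to\infty$ there is an admissible $b\succeq a$ with $b_n/a_n=O(\omega_n)$ such that $\B$ has $\SL(a)$ but not $\SL(b)$.
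\end{corollary}

The closest earlier work on critical normings is that of Einmahl and Li (2005, 2008). For a given $X$, they estimate $\limsup\|S_n\|/a_n$ by a Gaussian series and by $\limsup\E\|S_n\|/a_n$. They note, following Einmahl (1993), that the latter vanishes in type 2 spaces under the tail condition. So the sufficiency of type 2 for $\SL(a)$ is known for their sequences. Weakenings of type 2 by iterated logarithms were studied in connection with the classical LIL by Pisier (1976) and Ledoux (1981), and Theorem \ref{geom} (ii) is in their spirit. Assembling finite configurations of vectors into one counterexample is also a classical device; see Hoffmann-J{\o}rgensen and Pisier (1976). We know of no earlier result on the failure of comparison, or on the normings and spaces for which it occurs.

The proofs are in Section 4 and rest on two tools. Section 2 gives a pointwise criterion for $S_n^\circ/a_n\to0$ a.s., valid for every admissible $a$. Section 3 shows that $\SL(a)$ is equivalent to an inequality for finite Rademacher sums. The letters $c$ and $C$ denote positive constants that may change from line to line.

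\section{A criterion for the laws of large numbers with admissible norming}

Fix an admissible sequence $a$. For integers $j\ge0$ and real $t\ge0$, put
\[
A_j=a_{2^j},\qquad h_j=2^{-j}A_j^2,\qquad\lambda(t)=\log_2(t+2),\qquad g_j=\min_{i\ge0}\frac{h_{j+i}}{\lambda(i)}.
\]
We use freely that $\lambda(j)\asymp LL(2^j)$ and that $\lambda(t/2)$ and $\lambda(\sqrt t)$ are at least $\lambda(t)/2$. By \eqref{adm}, $h_j$ is nondecreasing and $h_j/\lambda(j)\to\infty$. Hence the minimum is attained, $g_j$ is nondecreasing, $0<g_j\le h_j$, and $g_j\to\infty$.

\begin{lemma}\label{basic}
{\bf (i)} If $j<J$ and $g_J>2g_j$, then $h_j\le2\lambda(J-j)g_j$.

{\bf (ii)} If \eqref{F} holds, there are $c,\epsilon>0$ with $h_{j+m}\ge c2^{\epsilon m}h_j$ for all $j,m\ge0$. In particular, $g_j\asymp h_j$.

{\bf (iii)} If $a$ is critical, then for every $m$ there are arbitrarily large $j$ with $h_{j+m}\le2h_j$. In particular, $h_j/g_j$ is unbounded.
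\end{lemma}

\noindent{\it Proof}~~(i) Let $d=J-j$ and $g_j=h_{j+i}/\lambda(i)$. If $i\ge2d$, then $g_J\le h_{j+i}/\lambda(i-d)\le2g_j$. So $i<2d$, and $h_j\le\lambda(i)g_j\le2\lambda(d)g_j$.

(ii) The sum of $a_k^{-2}$ over $2^j<k\le2^{j+m}$ is at least $m/(2h_{j+m})$. Thus \eqref{F} gives an $m$ such that $h_{j+m}>2h_j$ for all $j$. Now iterate.

(iii) Suppose that $h_{j+m}>2h_j$ for some $m$ and all $j$. For $2^j\le n<2^{j+1}$ we then have
\[
\sum_{k\ge n}a_k^{-2}\le\frac n{a_n^2}+\sum_{i>j}\frac1{h_i}\le(1+2m)\frac n{a_n^2},
\]
which is \eqref{F}. So if $a$ is critical, then for all $m,N$ there is a $j$ with $h_{j+N+m}\le2h_j\le2h_{j+N}$. Finally, $h_{j+m}\le2h_j$ implies $h_j/g_j\ge\lambda(m)/2$. ~$\Box$

\vskip 0.2cm

The next lemma is standard.

\begin{lemma}\label{dyadic}
Let $X$ be symmetric. Then $S_n/a_n\toP0$ if and only if $S_{2^j}/A_j\toP0$. Also, $S_n/a_n\to0$ a.s.\ if and only if $\sum_j\PP(\|S_{2^j}\|>\epsilon A_j)<\infty$ for all $\epsilon>0$.
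\end{lemma}

\noindent{\it Proof}~~By L\'evy's inequality, $\PP(\max_{n\le2^{j+1}}\|S_n\|>2\epsilon A_j)\le4\PP(\|S_{2^j}\|>\epsilon A_j)$. This gives both ``if'' statements. If $S_n/a_n\to0$ a.s., the Borel--Cantelli lemma applied to the independent increments $S_{2^j}-S_{2^{j-1}}$ gives $\sum_j\PP(\|S_{2^{j-1}}\|>\epsilon A_j)<\infty$ for all $\epsilon>0$. It remains to write $S_{2^j}$ as a sum of two copies of $S_{2^{j-1}}$. ~$\Box$

\vskip 0.2cm

We quote two inequalities. The first is from de Acosta (1981). The second is Theorem 4 of Einmahl and Li (2008) with $\eta=\delta=1$ and $s=3$.

\begin{lemma}\label{ineq}
Let $Z_1,\dots,Z_n$ be independent, bounded, mean zero $\B$-valued random variables with sum $U$. Then $\mathrm{Var}\|U\|\le4\sum_i\E\|Z_i\|^2$. Moreover, with an absolute constant $C$,
\[
\PP(\|U\|\ge2\E\|U\|+t)\le\exp\Big(-\frac{t^2}{3\Lambda}\Big)+\frac C{t^3}\sum_i\E\|Z_i\|^3,\qquad t>0,
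\]
where $\Lambda=\sup\{\sum_i\E f^2(Z_i):f\in\B^*,~\|f\|\le1\}$.
\end{lemma}

For a $\B$-valued $X$, write
\[
p_j=2^j\PP(\|X\|>A_j),\qquad H_j=\E\|X\|^2I\{\|X\|\le A_j\},\qquad U_j=\sum_{i\le2^j}X_iI\{\|X_i\|\le A_j\},
\]
and $w_j=p_j+H_j/h_j=2^j\E\min\{1,\|X\|^2/A_j^2\}$. We write $p_j(X)$, and so on, when the variable must be named. Note that $p_j\to0$ if and only if $n\PP(\|X\|>a_n)\to0$, and that $\sum_jp_j<\infty$ if and only if $\sum_n\PP(\|X\|>a_n)<\infty$.

\begin{theorem}\label{crit}
Let $a$ be admissible and $X$ symmetric.

{\bf (i)} $S_n^\circ/a_n\toP0$ if and only if $w_j\to0$. In that case $(\|S_{2^j}\|-\E\|U_j\|)/A_j\toP0$.

{\bf (ii)} $S_n^\circ/a_n\to0$ a.s.\ if and only if
\begin{equation}\label{scalar}
\sum_jp_j<\infty\quad\mbox{and}\quad H_j=o(g_j).
\end{equation}
In that case $S_n/a_n\to0$ a.s.\ if and only if $S_{2^j}/A_j\toP0$.

{\bf (iii)} Under \eqref{F}, $p_j\to0$ implies $H_j=o(g_j)$. The criteria in {\rm (i)} and {\rm (ii)} then reduce to the tail conditions of Theorem A.
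\end{theorem}

\noindent{\it Proof}~~The equivalence in (i) is the classical degenerate convergence criterion together with Lemma \ref{dyadic}. The last assertion of (i) holds because $\PP(S_{2^j}\ne U_j)\le p_j$ and $\mathrm{Var}(\|U_j\|/A_j)\le4H_j/h_j$. Splitting the range of $\|X\|$ at the points $A_i$ gives
\begin{equation}\label{H}
H_j\le h_0+2\sum_{i=1}^jh_ip_{i-1}.
\end{equation}
With Lemma \ref{basic} (ii), this proves (iii).

We turn to (ii). The reduction to the series \eqref{series} below follows Einmahl and Li (2005). The SLLN for $S_n^\circ$ implies $\sum_jp_j<\infty$ by the Borel--Cantelli lemma, so we assume this from now on. Since $A_i/A_j\le2^{(i-j)/2}$ for $i\le j$,
\[
\beta_j:=2^jA_j^{-3}\,\E\|X\|^3I\{\|X\|\le A_j\}\le2^{-j/2}+2\sum_{i=1}^j2^{-(j-i)/2}p_{i-1}.
\]
Hence $\sum_j\beta_j<\infty$. Put $v_j=H_j/h_j$ and let $G$ be standard normal. The nonuniform Berry--Esseen inequality (Petrov (1995), Theorem 5.17), applied to the truncated summands, gives
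\[
\big|\PP(|S^\circ_{2^j}|>\epsilon A_j)-\PP(\sqrt{v_j}\,|G|>\epsilon)\big|\le p_j+C\epsilon^{-3}\beta_j.
\]
By Lemma \ref{dyadic} and the usual Gaussian tail bounds, $S_n^\circ/a_n\to0$ a.s.\ if and only if
\begin{equation}\label{series}
\sum_j2^{-\epsilon/v_j}<\infty\quad\mbox{for all }\epsilon>0.
\end{equation}
Terms with $v_j=0$ are read as zero.

Assume \eqref{series}. For large $j$ and all $i\ge0$, the monotonicity of $H$ and $h$ gives
\[
(i+1)\,2^{-\epsilon h_{j+i}/H_j}\le\sum_{k=j}^{j+i}2^{-\epsilon/v_k}\le\frac12 .
\]
Thus $H_j\le\epsilon h_{j+i}/\lambda(i)$ for all $i$, that is, $H_j\le\epsilon g_j$.

Conversely, assume $H_j=o(g_j)$. Consider the nonempty sets among the finite intervals $I_r=\{j:2^r\le h_j<2^{r+1}\}$, $r\in\mathbb Z$. Let $e_r=\max I_r$ and $V_r=2^{-r}H_{e_r}$, so that $v_j\le V_r$ on $I_r$. For each $i$, the sum of $2^{-r}$ over those $r$ with $e_r\ge i$ is at most $4/h_i$. So \eqref{H} gives $\sum_rV_r\le4+8\sum_ip_i<\infty$. For large $r$ and $j\in I_r$,
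\[
H_j\le\frac\epsilon8\,g_j\le\frac{\epsilon h_{e_r}}{8\lambda(e_r-j)}\le\frac{\epsilon h_j}{4\lambda(e_r-j)}.
\]
Therefore
\[
\sum_{j\in I_r}2^{-\epsilon/v_j}\le2^{-\epsilon/(2V_r)}\sum_{j\in I_r}(e_r-j+2)^{-2}\le\frac{2V_r}\epsilon,
\]
and \eqref{series} follows.

Finally, suppose that \eqref{scalar} holds and $S_{2^j}/A_j\toP0$. By (i), $\E\|U_j\|=o(A_j)$. Lemma \ref{ineq} then gives, for large $j$,
\begin{equation}\label{FN}
\PP(\|S_{2^j}\|>2\epsilon A_j)\le p_j+\exp\Big(-\frac{\epsilon^2h_j}{3\sigma_j^2}\Big)+C\epsilon^{-3}\beta_j,
\end{equation}
where $\sigma_j^2=\sup_{\|f\|\le1}\E f^2(X)I\{\|X\|\le A_j\}\le H_j$. The right side is summable by \eqref{series}, and Lemma \ref{dyadic} applies. ~$\Box$

\begin{remark}\label{vac}
For critical $a$, neither tail condition suffices on the line. For the strong law, choose $j_1<j_2<\cdots$ with $h_{j_s}\ge4^sg_{j_s}$. Let $\|X\|=A_{j_s}$ with probability $4^{-s}2^{-j_s}$ for $s\ge1$, and let $X=0$ otherwise. Then $\sum_jp_j<\infty$, but $H_{j_s}\ge g_{j_s}$.

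For the weak law, choose disjoint intervals $(i_s,i_s+4^s]$ with $h_{i_s+4^s}\le2h_{i_s}$. For each $i$ in the $s$th interval, let $\|X\|=A_i$ with probability $4^{-s}2^{-i}$, and let $X=0$ otherwise. Then $p_j\to0$, but $H_j\ge h_j/2$ at $j=i_s+4^s$.
\end{remark}

\begin{remark}
For critical $a$, the implication defining $\SL(a)$ cannot be reversed in any infinite-dimensional space. This is why we state it in one direction only. The example is of the kind used for the LIL by Pisier and Zinn (1978).

By Dvoretzky's theorem, there are unit vectors $e_{s,1},\dots,e_{s,N_s}$ with $N_s\ge h_{j_s}$ and $\|\sum_kt_ke_{s,k}\|^2\le4\sum_kt_k^2$. In the first example of Remark \ref{vac}, given $\|X\|=A_{j_s}$, let $X/\|X\|$ be uniform on $\{\pm e_{s,k}\}$. Then $\sigma_j^2\le2$, and
\[
\E\|U_j\|/A_j\le2\sum_{s:\,j_s\le j}2^{-s}(h_{j_s}/h_j)^{1/2}\to0 .
\]
By \eqref{FN}, $S_n/a_n\to0$ a.s., although \eqref{scalar} fails.
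\end{remark}

\section{A finite test for the property $\SL(a)$}

We keep the admissible sequence $a$ fixed. A {\it family of order $J$} is a list $y=(y_1,\dots,y_{2^J})$ in $\B$ with $\|y_k\|\le A_J$ for all $k$. For any finite list, $p_j(y)$, $H_j(y)$ and $w_j(y)$ refer to an entry chosen uniformly at random. For a family of order $J$, put
\[
\rho(y)=A_J^{-1}\,\E\Big\|\sum_kR_ky_k\Big\|.
\]
Call $y$ a {\it $K$-family} if $\sum_jp_j(y)\le K$ and $H_j(y)\le Kg_j$ for all $j$. Let $\Gamma_K$ be the supremum of $\rho(y)$ over all $K$-families of all orders.

\begin{lemma}\label{mix}
For $s\ge1$, let $y^{(s)}$ be a family of order $J_s$ with $\rho(y^{(s)})\ge4^s$. Then $J_s\to\infty$, and there is a symmetric $X$ such that
\[
p_j(X)=\sum_s2^{-s}p_j(y^{(s)}),\qquad H_j(X)=\sum_s2^{-s}H_j(y^{(s)}),\qquad\E\|U_{J_s}\|\ge2^{s-1}A_{J_s}.
\]
\end{lemma}

\noindent{\it Proof}~~Since $\rho(y^{(s)})\le2^{J_s}$, we have $J_s\ge2s$. Choose a label $(s,k)$, $k\le2^{J_s}$, with probability $2^{-s-J_s}$, and let $X=Ry_k^{(s)}$. The two identities are clear.

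Fix $s$ and write $J=J_s$. Given the labels of $X_1,\dots,X_{2^J}$, the sum $U_J$ is a Rademacher sum, and deleting terms does not increase its expected norm. For each $k$, keep only the first term with label $(s,k)$, if there is one. Let $\eta_k$ indicate that there is. Then
\[
\E\eta_k=q:=1-(1-2^{-s-J})^{2^J}\ge2^{-s-1}.
\]
Jensen's inequality in the variables $\eta_k$ gives $\E\|U_J\|\ge\E\|\sum_k\eta_kR_ky_k^{(s)}\|\ge q4^sA_J$. ~$\Box$

\begin{theorem}\label{test}
Let $a$ be admissible. The following are equivalent:
\[
\mbox{{\bf (i)} $\B$ has $\SL(a)$;}\qquad\mbox{{\bf (ii)} $\Gamma_K<\infty$ for all $K$;}\qquad\mbox{{\bf (iii)} $\Gamma_1<\infty$.}
\]
If they fail, some symmetric $X$ has $S_n^\circ/a_n\to0$ a.s.\ and $\limsup_n\|S_n\|/a_n=\infty$ a.s.
\end{theorem}

\noindent{\it Proof}~~Suppose that $\Gamma_K=\infty$, and apply Lemma \ref{mix} to a sequence of $K$-families. Then $\sum_jp_j(X)\le K$. For each $s$, the ratio $H_j(y^{(s)})/g_j$ is at most $K$ and tends to zero as $j\to\infty$. By dominated convergence, $X$ satisfies \eqref{scalar}. Theorem \ref{crit} (i) shows that $\|S_{2^{J_s}}\|/A_{J_s}\to\infty$ in probability, hence a.s.\ along a subsequence. This proves (i) $\Rightarrow$ (ii) and the last assertion.

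It remains to prove (iii) $\Rightarrow$ (i). Let $X$ be symmetric with $S_n^\circ/a_n\to0$ a.s. Fix $M>0$ and $0<\eta\le1/2$. The variable $V=MX$ also satisfies \eqref{scalar}. We first write $V=Y+Z$, where $Y$ is a finitely valued function of $V$ and
\begin{equation}\label{small}
\sum_jp_j(Z)\le\eta,\qquad H_j(Z)\le\eta g_j\quad\mbox{for all }j.
\end{equation}
Let $V'=VI\{\|V\|>A_{j_0}\}$. Then $\sum_jp_j(V')\le2\sum_{j\ge j_0}p_j(V)$. Also, $H_j(V')$ vanishes for $j\le j_0$ and never exceeds $H_j(V)$. So, for large $j_0$, $V'$ satisfies \eqref{small} with $\eta/2$ in place of $\eta$.

Given $\delta>0$, separability provides a finitely valued $Y$, vanishing when $\|V\|>A_{j_0}$, such that $V''=V-V'-Y$ has $\|V''\|\le A_{j_0}$ and $\E\|V''\|^2\le\delta$. Then $\sum_jp_j(V'')\le j_0\delta/h_0$ and $H_j(V'')\le\delta$. Since $V'$ and $V''$ are never both nonzero, $Z=V'+V''$ satisfies \eqref{small} when $\delta$ is small.

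Let $(Y_i,Z_i)$ be independent copies of $(Y,Z)$, and let $z=(Z_1,\dots,Z_{2^J})$. We claim that $z$ is a $1$-family of order $J$ with probability at least $1-28\eta$. By Markov's inequality, the three bounds
\[
\max_i\|Z_i\|\le A_J,\qquad\sum_jp_j(z)\le1,\qquad H_J(z)\le g_J/2
\]
all hold outside an event of probability $4\eta$. They give $H_j(z)\le g_j$ whenever $g_J\le2g_j$, and in particular for $j\ge J$. For any other $j$, put $d=J-j\ge1$. By Lemma \ref{basic} (i),
\[
\mathrm{Var}\,H_j(z)\le2^{-J}A_j^2H_j(Z)\le\eta2^{-d}h_jg_j\le2\eta2^{-d}\lambda(d)g_j^2 .
\]
As $\E H_j(z)\le g_j/2$, Chebyshev's inequality gives $\PP(H_j(z)>g_j)\le8\eta2^{-d}\lambda(d)$. These bounds sum to at most $24\eta$, because $\lambda(d)\le d+1$. This proves the claim.

Conditioning on $z$, we obtain $\PP(\|\sum_{i\le2^J}R_iZ_i\|>\Gamma_1A_J/\eta)\le29\eta$. Since $Y$ is bounded and finite-dimensional, $\E\|\sum_{i\le2^J}R_iY_i\|=O(2^{J/2})=o(A_J)$. By the symmetry of $X$,
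\[
\limsup_{J\to\infty}\PP\Big(\|S_{2^J}\|>\frac{1+\Gamma_1/\eta}M\,A_J\Big)\le29\eta .
\]
As $M$ and $\eta$ are arbitrary, $S_{2^J}/A_J\toP0$. Theorem \ref{crit} (ii) completes the proof. ~$\Box$

\vskip 0.2cm

From now on, write $\tau(m)=T(2^m)^2$.

\begin{corollary}\label{suff}
Let $a$ be admissible. Each of the following implies $\SL(a)$:

{\bf (a)} $\tau(j)=O(h_j/g_j)$;

{\bf (b)} inequality \eqref{star};

{\bf (c)} $a$ satisfies \eqref{F}, and $\tau(m)=O(2^{\epsilon m})$ for every $\epsilon>0$.
\end{corollary}

\noindent{\it Proof}~~Let $y$ be a $1$-family of order $J$, arranged by decreasing norm, and put $x_k=y_k/A_J$. For $0\le d\le J$, the bound $p_{J-d}(y)\le1$ says that at most $2^d$ entries have norm greater than $A_{J-d}$. Hence
\[
\sum_k\|x_k\|^2\le\frac{g_J}{h_J}\le1,\qquad\sum_{k>2^d}\|x_k\|^2\le\frac{g_{J-d}}{h_J}\le\min\Big\{\frac1{\lambda(d)},\frac{h_{J-d}}{h_J}\Big\}.
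\]
In case (a), $\rho(y)^2\le\tau(J)g_J/h_J\le C$. In case (b), the right side of \eqref{star} is bounded by a constant. In case (c), splitting the indices into the blocks $2^d<k\le2^{d+1}$ gives
\[
\rho(y)\le1+\sum_{d<J}\big(\tau(d)h_{J-d}/h_J\big)^{1/2},
\]
which is bounded by Lemma \ref{basic} (ii). In each case $\Gamma_1<\infty$. ~$\Box$

\begin{corollary}\label{nec}
Let $a$ be admissible, let $\B$ have $\SL(a)$, and let $K\ge1$. There is a $C_K<\infty$ with the following property. Suppose that $0\le2m\le J$ and $h_J\le Kh_{J-2m}$. If at most $2^m$ vectors $x_k$ satisfy $\sum_k\|x_k\|^2\le1$ and
\begin{equation}\label{level}
\sum_k\|x_k\|^2I\{\|x_k\|^2\le2^{-d}\}\le K\,\frac{g_{J-d}}{h_J},\qquad0\le d\le2m,
\end{equation}
then $\E\|\sum_kR_kx_k\|^2\le C_K$. In particular, for such $m$ and $J$,
\begin{equation}\label{tau}
\tau(m)\le C_K\,h_J/g_{J-2m}.
\end{equation}
\end{corollary}

\noindent{\it Proof}~~Discard the vectors with $\|x_k\|\le2^{-m}$; their norms sum to at most 1. Form a family $y$ of order $J$ from the remaining vectors $y_k=A_Jx_k$ by adding zeros. Let $0\le d\le J$.

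If a retained vector has $\|y_k\|\le A_{J-d}$, then $\|x_k\|^2\le2^{-d}$, which forces $d<2m$. So \eqref{level} gives $H_j(y)\le Kg_j$ for $j\le J$, and hence for all $j$.

If $\|y_k\|>A_{J-d}$, then $2^{-d}<K\|x_k\|^2$. For $d\le2m$ this follows from $h_J\le Kh_{J-d}$, and for $d>2m$ from $\|x_k\|>2^{-m}$. Summing over $d$ and $k$ gives $\sum_jp_j(y)\le2K\sum_k\|x_k\|^2\le2K$.

Thus $y$ is a $2K$-family and $\E\|\sum_kR_kx_k\|\le1+\Gamma_{2K}$. Kahane's inequality (Ledoux and Talagrand (1991), Theorem 4.7) converts this into a bound on the second moment. For \eqref{tau}, scale any $2^m$ vectors so that $\sum_k\|x_k\|^2=g_{J-2m}/h_J$. ~$\Box$

\section{Proofs of the main results}

The symbols $h_j$ and $g_j$ refer to the sequence $a$; those of $b$ are written $h_j^b$ and $g_j^b$. We need three preliminary lemmas.

\begin{lemma}\label{scales}
For every critical $a$ there is an infinite set $\mathcal M(a)$ of positive integers, depending only on $a$, such that every space with $\SL(a)$ satisfies $\sup_{m\in\mathcal M(a)}\tau(m)/\lambda(m)<\infty$.
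\end{lemma}

\noindent{\it Proof}~~Given $N$, choose $j$ with $h_{j+N}\le2h_j$, and let $g_j=h_{j+i}/\lambda(i)$. Then $h_j/\lambda(i)\le g_j\le2h_j/\lambda(N)$, so $i\to\infty$ as $N\to\infty$. Put $J=j+i$ and $m=\lfloor i/4\rfloor$. By the definition of $g_j$,
\[
h_{J-2m}\ge\lambda(i-2m)g_j\ge\frac{h_J}2,\qquad\mbox{and}\qquad\frac{h_J}{g_{J-2m}}\le\frac{h_J}{g_j}=\lambda(i)\le3\lambda(m).
\]
By \eqref{tau}, $\tau(m)\le3C_2\lambda(m)$. Let $\mathcal M(a)$ consist of the positive integers $m$ so obtained. ~$\Box$

\vskip 0.2cm

The spaces in the next lemma are of a familiar kind.

\begin{lemma}\label{sum}
Let $m_k$ be positive integers and let $1\le\tau_k\le\sqrt{m_k}$. Define $q_k\in(1,2]$ by $2^{m_k(2/q_k-1)}=\tau_k$, and let $\B$ be the $\ell_2$-sum of the spaces $\ell_{q_k}^{2^{m_k}}$. Then $\B$ is separable and reflexive, and
\[
\tau(m_k)\ge\tau_k,\qquad\tau(j)\le\sup\big(\{2\}\cup\{\tau_k:\sqrt{m_k}<j\}\big).
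\]
\end{lemma}

\noindent{\it Proof}~~In $\ell_q^N$ with $1\le q\le2$, Minkowski's and H\"older's inequalities give
\[
\E\Big\|\sum_{i\le n}R_ix_i\Big\|_q^2\le\Big\|\Big(\sum_{i\le n}|x_i|^2\Big)^{1/2}\Big\|_q^2\le\min\{n,N\}^{2/q-1}\sum_{i\le n}\|x_i\|_q^2 .
\]
Equality holds for distinct unit coordinate vectors. The constant $T(n)$ of an $\ell_2$-sum is the supremum of the constants of its summands. Hence $\tau(j)=\sup_k\tau_k^{\min\{1,j/m_k\}}$. If $j\le\sqrt{m_k}=:x$, then $\tau_k^{j/m_k}\le x^{1/x}\le2$. ~$\Box$

\begin{lemma}\label{jump}
Let $a$ be admissible, let $0=J_0<J_1<\cdots$ be integers, and let $\kappa_s\ge1$. Define
\[
b_n^2=a_n^2\prod_{s\ge1:~2^{J_s}<n}\kappa_s .
\]
Then $b$ is admissible and $a\preceq b$. If $J=J_s$ and $J-2m>J_{s-1}$, then $h_J^b/h^b_{J-2m}=h_J/h_{J-2m}$ and
\[
\frac{g^b_{J-d}}{h^b_J}\ge\frac1{h_J}\min\Big\{\frac{h_{J-2m}}{\lambda(d)},~\kappa_sg_{J-2m}\Big\},\qquad0\le d\le2m.
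\]
\end{lemma}

\noindent{\it Proof}~~Let $P=\kappa_1\cdots\kappa_{s-1}$. Then $h_j^b=Ph_j$ for $J_{s-1}<j\le J$, and $h_j^b\ge P\kappa_sh_j$ for $j>J$. So $h^b_{J-d+i}/\lambda(i)$ is at least $Ph_{J-2m}/\lambda(d)$ when $i\le d$, and at least $P\kappa_sg_{J-d}\ge P\kappa_sg_{J-2m}$ when $i>d$. ~$\Box$

\vskip 0.3cm

\noindent{\it Proof of Theorem \ref{weak}}~~If $\B$ is of type 2, then $\PP(\|S_{2^j}\|>\epsilon A_j)\le p_j+C\epsilon^{-2}H_j/h_j$ for every symmetric $X$. By Theorem \ref{crit} (i) and Lemma \ref{dyadic}, $\WL$ holds for every admissible sequence.

Now let $a$ be critical and suppose that $\B$ is not of type 2. For each $s$, Kahane's inequality lets us choose $m$ and $x_1,\dots,x_{2^m}$ with $\sum_k\|x_k\|^2=1$ and $\E\|\sum_kR_kx_k\|\ge4^s$. Choose $J\ge m$ with $h_J\le2h_{J-m}$, and let $y^{(s)}$ be the family of order $J$ consisting of the vectors $A_Jx_k$ and zeros. Then
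\[
w_j(y^{(s)})\le\min\{2^{j-J+m},~h_J/h_j\}\le2,
\]
and $w_j(y^{(s)})\to0$ as $j\to\infty$. By dominated convergence, the variable of Lemma \ref{mix} has $w_j\to0$. Theorem \ref{crit} (i) then shows that $\WL(a)$ fails.

This proves the second assertion, and the first one for critical $a$. If $a$ satisfies \eqref{F}, the first assertion follows from Theorem A (i) and Theorem \ref{crit}. ~$\Box$

\vskip 0.3cm

\noindent{\it Proof of Theorem \ref{seq}}~~(i) Let $\B$ have $\SL(a)$. If $a$ satisfies \eqref{F}, use Theorem A (ii) and Theorem \ref{crit}. Suppose that $a$ is critical. Grouping the vectors into blocks and inserting an independent sign before each block gives the well-known bound $T(nn')\le T(n)T(n')$. Given $\epsilon>0$, Lemma \ref{scales} provides an $m\ge1$ with $\tau(m)\le2^{\epsilon m}$. Hence $\tau(j)\le2^{\epsilon(j+m)}$ for all $j$, and Corollary \ref{suff} (c) gives $\SL(b)$.

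(ii) We let $a_n^2/n$ alternate between following a multiple of $b_n^2/n$ and staying constant. The constant stretches will keep $g_j$ small.

Put $f_1(n)=b_n^2/n$, $c_1=1$ and $u_0=0$. Suppose that $f_k$ is a positive nondecreasing sequence, that $f_1/f_k$ is nondecreasing, and that $f_k(n)=c_kf_1(n)$ for large $n$. Choose $m_k\in\mathcal M(b)$ so large that $m_k>u_{k-1}$, that $f_k(n)=c_kf_1(n)$ for $n\ge2^{m_k}$, and that
\begin{equation}\label{choice}
\tau_k:=k\lambda(m_k)\le\sqrt{m_k},\qquad f_k(2^j)\ge2k^2\lambda(j)\quad\mbox{for all }j\ge\sqrt{m_k}.
\end{equation}
This is possible because $b$ is admissible. For $0<t\le c_k$, let
\[
\Phi(t)=\min_{j\ge m_k}\frac{\max\{f_k(2^{m_k}),\,tf_1(2^j)\}}{\lambda(j)}.
\]
The function $\Phi$ is continuous, since $\Phi(t)\le\Phi(t')\le(t'/t)\Phi(t)$ for $t\le t'$. Moreover, $\Phi(0+)=0$ and $\Phi(c_k)\ge2k^2$. Choose $c_{k+1}\in(0,c_k)$ with $\Phi(c_{k+1})=k$, and let the minimum be attained at $j=u_k$. Define
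\[
f_{k+1}(n)=\begin{cases}f_k(n),&n\le2^{m_k},\\ \max\{f_k(2^{m_k}),\,c_{k+1}f_1(n)\},&n\ge2^{m_k}.\end{cases}
\]
The two formulas agree at $n=2^{m_k}$, and $f_{k+1}$ again has the three properties assumed of $f_k$.

Let $a_n^2=n\lim_kf_k(n)$; the limit equals $f_k(n)$ as soon as $n\le2^{m_k}$. Then $a_n^2/n$ is nondecreasing and $a\preceq b$. For $m_k\le j\le m_{k+1}$ we have $h_j\ge k\lambda(j)$, with equality at $j=u_k$. In particular, $a$ is admissible.

By \eqref{choice}, $k\lambda(u_k)=h_{u_k}\ge h_{m_k}\ge2k^2\lambda(m_k)$, so $u_k\ge2m_k$. Consequently
\[
g_j\le\frac{h_{u_k}}{\lambda(u_k-j)}\le2k\qquad\mbox{for }j\le m_k .
\]
Also by \eqref{choice},
\[
h_j\ge h_{\lceil\sqrt{m_k}\rceil}\ge2k^2\lambda(\sqrt{m_k})\ge k\tau_k\qquad\mbox{for }j\ge\sqrt{m_k}.
\]

Let $\B$ be the space of Lemma \ref{sum} for these $m_k$ and $\tau_k$. If $\sqrt{m_k}<j\le\sqrt{m_{k+1}}$, then $\tau(j)\le2\tau_k$ and $g_j\le2(k+1)\le4k$. Hence $\tau(j)g_j\le8h_j$, and $\B$ has $\SL(a)$ by Corollary \ref{suff} (a).

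On the other hand, $m_k\in\mathcal M(b)$ and $\tau(m_k)/\lambda(m_k)\ge k$. By Lemma \ref{scales}, $\SL(b)$ fails. Theorem \ref{test} supplies the variable $X$. ~$\Box$

\vskip 0.3cm

\noindent{\it Proof of Theorem \ref{geom}}~~(i) Necessity is Lemma \ref{scales}. Conversely, choose positive integers $m_k$ with $m_{k+1}\ge2m_k$ and $\tau(m_k)\le C\lambda(m_k)$. Put $a_n^2=nk\lambda(m_k)$, where $k$ is the least index with $n\le2^{m_k}$. This sequence is admissible. It is critical by Lemma \ref{basic} (ii), since $h_j$ is constant on arbitrarily long intervals. For $m_{k-1}<j\le m_k$,
\[
g_j\le\frac{h_{m_{k+1}}}{\lambda(m_{k+1}-j)}\le2(k+1),\qquad\mbox{so}\qquad\tau(j)g_j\le4Ck\lambda(m_k)=4Ch_j .
\]
Corollary \ref{suff} (a) gives $\SL(a)$.

(ii) For regular $a$,
\[
c\,\frac{h_j}{\lambda(j)}\le\min_{i\ge0}\frac{h_{j+i}}{\lambda(j+i)}\le g_j\le\frac{h_{j+\lfloor j^\gamma\rfloor}}{\lambda(\lfloor j^\gamma\rfloor)}\le C\,\frac{h_j}{\lambda(j)}.
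\]
Thus $\tau(j)=O(\lambda(j))$ implies $\SL(a)$ by Corollary \ref{suff} (a). For $m\ge1$, put $J(m)=2m+\lceil(2m)^{1/\gamma}\rceil$. Regularity and the preceding display give a constant $K$ such that
\begin{equation}\label{reg}
h_J\le Kh_{J-2m}\quad\mbox{and}\quad h_J\le K\lambda(m)g_{J-2m}\qquad\mbox{for }J=J(m),~m\ge1.
\end{equation}
By \eqref{tau}, $\SL(a)$ implies $\tau(m)=O(\lambda(m))$.

(iii) The first statement is Corollary \ref{suff} (b). Suppose that \eqref{star} fails, and let $a$ be critical. For each $s$, choose a list of at most $2^{m_s}$ vectors $x_k$ such that the maximum in \eqref{star} is at most 1 and $\E\|\sum_kR_kx_k\|^2\ge s$. Then $\sum_k\|x_k\|^2\le1$. Splitting the indices at $2^{d/2}$ gives
\[
\sum_k\|x_k\|^2I\{\|x_k\|^2\le2^{-d}\}\le2^{-d/2}+\frac1{LL(2^{d/2})}\le\frac C{\lambda(d)},
\]
with an absolute constant $C$. By Lemma \ref{basic} (iii), choose $J_s>J_{s-1}+2m_s$ with $h_{J_s}\le2h_{J_s-2m_s}$. Define $b$ by Lemma \ref{jump} with $\kappa_s=h_{J_s}/g_0$. Then
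\[
h^b_{J_s}\le2h^b_{J_s-2m_s}\qquad\mbox{and}\qquad\frac{g^b_{J_s-d}}{h^b_{J_s}}\ge\frac1{2\lambda(d)},\quad0\le d\le2m_s .
\]
If $\SL(b)$ held, Corollary \ref{nec} would apply to all these lists with one value of $K$. This would give $s\le C_K$ for every $s$, which is impossible. ~$\Box$

\vskip 0.3cm

\noindent{\it Proof of Theorem \ref{spaces}}~~Under \eqref{star}, $\SL(b)$ holds for every admissible $b$. Suppose next that $T(n)/\sqrt{LLn}\to\infty$ and that $\SL(a)$ holds. By Theorem \ref{geom} (i), $a$ satisfies \eqref{F}. So does every $b\succeq a$, because $b_n/b_k\le a_n/a_k$ for $k\ge n$. Theorem \ref{seq} (i) then gives $\SL(b)$.

If neither condition holds, Theorem \ref{geom} (i) provides a critical $a$ with $\SL(a)$. Theorem \ref{geom} (iii) then provides an admissible $b\succeq a$ without $\SL(b)$. ~$\Box$

\vskip 0.3cm

\noindent{\it Proof of Corollary \ref{alpha}}~~Let $\mu_r=2^{2^r}-2$, so that $\lambda(\mu_r)=2^r$. Apply Lemma \ref{sum} with $m_r=\mu_r$ and $\tau_r=2^{2\alpha r}$ for all large $r$. If $\sqrt{\mu_r}<j$, then $2^r\le2\lambda(j)$. If $\mu_r\le j<\mu_{r+1}$, then $2^r\ge\lambda(j)/2$. Hence $\tau(j)\asymp\lambda(j)^{2\alpha}$, which proves existence.

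(i) For $\alpha>1/2$, Theorem \ref{spaces} applies directly. For $\alpha<1/2$, let $\Delta$ be the maximum in \eqref{star}. Splitting the indices $k\ge2$ into the blocks $2^{\mu_r}<k\le2^{\mu_{r+1}}$, $r\ge0$, gives
\[
\Big(\E\Big\|\sum_kR_kx_k\Big\|^2\Big)^{1/2}\le\sqrt\Delta+C\sum_{r\ge0}2^{\alpha r}\sqrt{2^{-r}\Delta}\le C\sqrt\Delta .
\]
So \eqref{star} holds, and Theorem \ref{spaces} applies again.

(ii) By Theorem \ref{geom} (ii), $\B$ has $\SL(a)$. Since $T(n)=o(\sqrt n)$, the space $\B$ does not contain the spaces $\ell_1^n$ uniformly, and therefore does not contain the spaces $\ell_\infty^n$ uniformly. By the theorem of Maurey and Pisier (1976), it has some cotype $q<\infty$.

For $r\ge1$, choose a list $F_r$ of $2^{\mu_r}$ vectors whose squared norms sum to $2^{-r}$ and whose Rademacher sum has second moment at least $c$, with $c>0$ independent of $r$. Given $s\ge1$ and $t>s$, concatenate the lists $F_r$ for $t-s<r\le t$. This gives at most $2^m$ vectors $x_k$, where $m=\mu_t+1$, and $\sum_k\|x_k\|^2\le2^{s-t}$. Applying the cotype inequality to the $s$ independent symmetric block sums, and then Kahane's inequality, we get
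\begin{equation}\label{big}
\E\Big\|\sum_kR_kx_k\Big\|^2\ge c\,s^{2/q}.
\end{equation}
The lists with $\mu_r\le d/2$ contain at most $2^{1+d/2}$ vectors in all. The other lists have $2^r\ge\lambda(d)/2$, so their squared norms sum to at most $4/\lambda(d)$. Therefore
\[
\sum_k\|x_k\|^2I\{\|x_k\|^2\le2^{-d}\}\le C\min\{1/\lambda(d),~2^{s-t}\},\qquad d\ge0.
\]

Choose $t=t_s$ inductively, so large that $J_s=J(m)$ satisfies $J_s-2m>J_{s-1}$ and $\omega_n\ge2^{1+2+\cdots+s}$ for all $n>2^{J_s}$. Define $b$ by Lemma \ref{jump} with $\kappa_s=2^s$. Then $b_n/a_n=O(\omega_n)$. By \eqref{reg} and $\lambda(m)\le2^{t+1}$,
\[
h^b_{J_s}\le Kh^b_{J_s-2m}\qquad\mbox{and}\qquad\frac{g^b_{J_s-d}}{h^b_{J_s}}\ge\frac1{2K}\min\{1/\lambda(d),~2^{s-t}\},\quad0\le d\le2m .
\]
If $\SL(b)$ held, Corollary \ref{nec} would bound the left side of \eqref{big} uniformly in $s$. Hence $\SL(b)$ fails. ~$\Box$

\vskip 0.5cm

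\noindent{\bf References}

\begin{enumerate}

\item de Acosta, A.: Inequalities for $B$-valued random vectors with applications to the strong law of large numbers. Ann. Probab. {\bf 9}, 157--161 (1981).

\item Einmahl, U.: Toward a general law of the iterated logarithm in Banach space. Ann. Probab. {\bf 21}, 2012--2045 (1993).

\item Einmahl, U., Li, D.: Some results on two-sided LIL behavior. Ann. Probab. {\bf 33}, 1601--1624 (2005).

\item Einmahl, U., Li, D.: Characterization of LIL behavior in Banach space. Trans. Amer. Math. Soc. {\bf 360}, 6677--6693 (2008). Theorem numbers refer to arXiv:math/0608687.

\item Feller, W.: A limit theorem for random variables with infinite moments. Amer. J. Math. {\bf 68}, 257--262 (1946).

\item Hoffmann-J{\o}rgensen, J., Pisier, G.: The law of large numbers and the central limit theorem in Banach spaces. Ann. Probab. {\bf 4}, 587--599 (1976).

\item Ledoux, M.: Loi du logarithme it\'er\'e et types $\Phi$ d'espaces de Banach. Ann. Sci. Univ. Clermont-Ferrand 2, {\bf 69}, S\'er. Math. no. 19, 207--220 (1981).

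\item Ledoux, M., Talagrand, M.: Probability in Banach Spaces: Isoperimetry and Processes. Springer-Verlag, Berlin (1991).

\item Li, D., Liang, H.-Y.: A comparison theorem for the law of large numbers in Banach spaces. arXiv:1506.07596 (2015).

\item Li, D., Liang, H.-Y., Rosalsky, A.: A probability inequality for sums of independent Banach space valued random variables. arXiv:1703.07868 (2017a).

\item Li, D., Liang, H.-Y., Rosalsky, A.: An extension of Feller's strong law of large numbers. arXiv:1703.08512 (2017b).

\item Marcus, M. B., Woyczy\'nski, W. A.: Stable measures and central limit theorems in spaces of stable type. Trans. Amer. Math. Soc. {\bf 251}, 71--102 (1979).

\item Maurey, B., Pisier, G.: S\'eries de variables al\'eatoires vectorielles ind\'ependantes et propri\'et\'es g\'eom\'etriques des espaces de Banach. Studia Math. {\bf 58}, 45--90 (1976).

\item Petrov, V. V.: Limit Theorems of Probability Theory: Sequences of Independent Random Variables. Clarendon Press, Oxford (1995).

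\item Pisier, G.: Le th\'eor\`eme de la limite centrale et la loi du logarithme it\'er\'e dans les espaces de Banach. S\'eminaire Maurey--Schwartz 1975--76, expos\'es III et IV, \'Ecole Polytechnique (1976).

\item Pisier, G., Zinn, J.: On the limit theorems for random variables with values in the spaces $L_p$ $(2\le p<\infty)$. Z. Wahrsch. Verw. Gebiete {\bf 41}, 289--304 (1978).

\end{enumerate}

\end{document}
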